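\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb}
\usepackage[margin=1.1in]{geometry}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\numberwithin{equation}{section}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{defi}{Definition}[section]

\newcommand{\cH}{\mathcal{H}}
\newcommand{\Hc}{\mathcal{H}^{\mathfrak{c}}}
\newcommand{\Hs}{\mathcal{H}^{\mathfrak{s}}}
\newcommand{\Pc}{P_{\mathfrak{c}}}
\newcommand{\Ps}{P_{\mathfrak{s}}}
\newcommand{\yc}{y_{\mathfrak{c}}}
\newcommand{\ys}{y_{\mathfrak{s}}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\ex}{\mathrm{e}}
\newcommand{\re}{\operatorname{Re}}

\title[Worst-Case Limits of Parameterizing Manifolds]{Worst-Case Limits of Finite-Horizon Parameterizing Manifolds, and the Sharp Asymptotic Constant $4/27$ for Burgers and 2D Navier--Stokes Equations}
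\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
This article determines how much can be gained, in the worst case and for a large cutoff, by slaving the high modes of a controlled parabolic equation to its low modes. The equations covered include the Burgers-type equation of Chekroun and Liu and the periodic two-dimensional Navier--Stokes equations in vorticity form, started from any sufficiently regular nonzero datum. The controls act on all the modes of wave number at most $m$.

Let the controls range over a fixed $L^2$-ball. We prove that the least worst-case high-mode energy that a parameterizing manifold (PM) can leave unexplained, divided by the worst-case high-mode energy itself, tends to $4/27$ as $m\to\infty$. The lower bound holds for all measurable parameterizations, even time-dependent ones. It is attained in the limit by two thirds of the approximate inertial manifold of Foias, Manley and Temam, whereas that manifold itself gives $1/4$.

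The same constant governs PM-based suboptimal control. Consider tracking problems whose time-dependent targets range over an $L^2$-ball, under a uniform second-order condition. No family of PMs with uniform local $C^2$ bounds brings the worst-case excess cost asymptotically below $4/27$ of that of the Galerkin controller, and the same manifold attains this value. For the Burgers-type equation, the leading-order PM of Chekroun and Liu is worse than the Galerkin truncation by a factor of order at least $m^2$, in both of these worst-case senses.
\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

Optimal control problems for parabolic partial differential equations (PDEs) are often solved on a Galerkin truncation. A classical way to improve such a truncation without adding unknowns is to replace the discarded high modes $\ys$ by a function $h(\yc)$ of the retained low modes. For steady forcing, the theory of approximate inertial manifolds (AIMs) provides functions $h$ whose accuracy estimates improve on those of $h=0$ by powers of the cutoff, or more \cite{FMT88,DT94}; see \cite{KS26} for a recent construction of approximate slaving relations. AIMs were applied to optimal control by Ito and Kunisch \cite{IK08}.

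Chekroun and Liu \cite{CL15} proposed to judge $h$ by the high-mode energy it leaves unexplained over a finite horizon. For the trajectory driven by a control $u$, set
\begin{equation}\label{defect}
d(h,u):=\int_0^T|\ys(t)-h(\yc(t))|_1^2\,\dd t,\qquad Q(h,u):=\frac{d(h,u)}{d(0,u)},
\end{equation}
where $|\cdot|_1$ is the $H^1_0$-norm in the case of the Burgers equation. They call $Q$ the {\it parameterization defect}, and they call the graph of $h$ a {\it finite-horizon parameterizing manifold} (PM) when $Q<1$. Suppose that the control operator preserves the splitting into low and high modes and that a second-order condition holds. They show that the controller $u_R^*$ designed from $h$ and the optimal controller $u^*$ then satisfy
\[
\|u_R^*-u^*\|^2\le C\Bigl(\sqrt{d(h,u_R^*)}+\sqrt{d(h,u^*)}\Bigr);
\]
see \cite[Cor.~4.2]{CL15}, and \cite{CKL17} for related estimates on Galerkin controllers. This estimate invites a search for manifolds of ever smaller defect. For autonomous systems the search was pursued by Chekroun, Liu and McWilliams \cite{CLM20}. They identified the optimal PM as a conditional expectation with respect to an invariant measure, showed that its defect lies in $[0,1]$, and optimized damped versions of the classical slaving formulas numerically.

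Less is known about what slaving cannot do. Its usefulness was questioned in \cite{HR93}. Closest to our subject, Margolin, Titi and Wynne \cite{MTW03} pointed out that the time derivative of the high modes should be kept when the forcing oscillates rapidly. That unresolved variables carry memory is also the starting point of the Mori--Zwanzig approach \cite{CHK02}. For linear coupled diffusions, Ishizaka \cite{Ish26} recently enclosed the minimax error caused by unknown hidden initial data. We are not aware of a result that determines the best worst-case performance of {\it all} manifolds for a controlled nonlinear PDE.

The purpose of this article is to provide such a result. We consider equations
\begin{equation}\label{PDE}
\frac{\dd y}{\dd t}+Ay=\lambda y+B(y,y)+u(t),\qquad y(0)=y_0,\qquad t\in(0,T],
\end{equation}
under hypotheses met by the Burgers-type equation of \cite{CL15} and by the periodic 2D Navier--Stokes equations, for any sufficiently regular $y_0\neq0$. The control acts on all the modes of wave number at most $m$. Theorem~\ref{thm:defect} states that, for every $R>0$,
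\begin{equation}\label{headline}
\boxed{\ \lim_{m\to\infty}\ \inf_h\ \frac{\sup_{\|u\|\le R}d(h,u)}{\sup_{\|u\|\le R}d(0,u)}=\frac4{27},\ }
\end{equation}
where the infimum runs over all Borel functions $h$. The limit does not depend on the equation, the datum, the horizon or $R$. It is attained by $\frac23\Phi_m$, where $\Phi_m$ is the AIM of Foias, Manley and Temam. Theorem~\ref{thm:control} gives the same constant for the excess cost of PM-based controllers, in the worst case over a ball of time-dependent targets. There we assume a uniform second-order condition, and the competing manifolds obey $C^2$ bounds uniform in $m$.

The constant has a simple origin. The worst controls excite a mode $z$ just below the cutoff, and the large scales couple it to a mode $q$ just above. The two modes relax at nearly the same rate, so that after rescaling
\[
\dot z=-z+u,\qquad \dot q=-q+z .
\]
For $u=\cos\omega t$, the part of $q$ in quadrature with $z$ is orthogonal to every function of $z$. Its mean square is $\omega^2/(1+\omega^2)^3$ times that of $u$, and the maximum of this factor is $4/27$. Conversely, the squared gain from $u$ to $q-\frac23z$ never exceeds $4/27$. For the PDE, one has to show that no other control does worse, and that a nonlinear $h$ cannot read the missing phase from the other low modes.

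These statements concern worst cases as $m\to\infty$. They do not conflict with the good performances reported in \cite{CL15} for $m=2$ or $4$ and particular steady targets. They show that, uniformly over the data considered here, the benefit of slaving is at most a factor $27/4$ in the limit.

Section~\ref{sec:frame} sets up the functional framework, and Section~\ref{sec:cutoff} describes the interactions across the cutoff. The parameterization defect is treated in Section~\ref{sec:defect} and suboptimal control in Section~\ref{sec:control}. Section~\ref{sec:appl} contains the two applications and the analysis of the leading-order PM of \cite{CL15}. The well-posedness of the reduced problems is proved in Appendix~\ref{sec:app}.

\section{Controlled Quadratic PDEs, and Functional Framework}\label{sec:frame}

Let $\cH$ be an infinite-dimensional real Hilbert space with inner product $\langle\cdot,\cdot\rangle$, and let $A\ge I$ be self-adjoint with compact resolvent. Fix an orthonormal eigenbasis, $Ae_n=k_n^2e_n$, and call $k_n\ge1$ the wave number of $e_n$. For $r\in\mathbb R$, the space $H_r$ has norm $|v|_r=|A^{r/2}v|_{\cH}$. Given $T>0$, let
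\[
X_r:=L^2(0,T;H_r),\qquad W_r:=C([0,T];H_{r+1})\cap X_{r+2}.
\]
We write $\|\cdot\|_r$ for the norm of $X_r$ and $(\cdot,\cdot)$ for the inner product of $X_0$. From now on, a norm without subscript is an operator norm on $\cH$ or on $X_0$.

Let $P_k$ be the projector onto the modes of wave number at most $k$. For an integer cutoff $m$, put
\[
\Pc=P_m,\quad \Ps=I-P_m,\quad \Hc=\Pc\cH,\quad \Hs=\Ps\cH,\quad \cU_m=L^2(0,T;\Hc),
\]
and write $\yc=\Pc y$, $\ys=\Ps y$. The coupling of the low modes to the high ones by a state $a\in H_1$ is the operator
\[
\Gamma_m(a)v:=\frac2m\,\Ps B(a,\Pc v),\qquad v\in\cH .
\]

\medskip
\noindent{\bf Standing Hypothesis.} {\it We have $\lambda\in\mathbb R$ and $y_0\in H_3$. The map $B:H_1\times H_1\to\cH$ is bilinear and symmetric, and the following conditions hold.
\begin{itemize}
\item[(H1)] For $r\in\{-1,0,1\}$, $|B(a,v)|_{r-1}\le C|a|_1|v|_r$. For $r\in\{0,1,2\}$,
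\[
|B(a,v)|_r\le C\bigl(|a|_{3/4}|v|_{r+1}+|a|_{r+1}|v|_{3/4}\bigr).
\]
\item[(H2)] $\langle B(e_i,e_j),e_n\rangle=0$ whenever $|k_n-k_j|>k_i$.
\item[(H3)] $\langle B(v,v),v\rangle=0$ for all $v\in H_1$.
\item[(H4)] $\liminf_{m\to\infty}\|\Gamma_m(y_0)\|>0$.
\end{itemize}}
\medskip

In both applications, (H4) holds as soon as $y_0\ne0$. Constants denoted by $C$ never depend on $m$.

We collect some standard facts. Write
\[
F(y)=\lambda y+B(y,y),\qquad F'(y)w=\lambda w+2B(y,w),\qquad Gf(t)=\int_0^t\ex^{-(t-\tau)A}f(\tau)\,\dd\tau .
\]
For $r\in\mathbb R$ and $j\ge0$,
\begin{equation}\label{basic}
\|Gf\|_{W_r}\le C\|f\|_r,\qquad |\Ps v|_r\le m^{-j}|v|_{r+j},\qquad |\Pc v|_{r+j}\le m^j|v|_r ,
\end{equation}
and $\|\ex^{-tA}v\|_{W_r}\le C|v|_{r+1}$. These inequalities and (H1) give
\begin{gather}
\|B(a,v)\|_{r+1}\le C\|a\|_{W_r}\|v\|_{W_r},\qquad r\in\{0,1\},\label{bil}\\
\|\Gamma_m(a)\|\le C\bigl(|a|_{3/4}+m^{-1/4}|a|_1\bigr)\le C|a|_1.\label{Gam}
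\end{gather}
Next, let $e\in W_0$ solve $\dot e+Ae=N+f$ with $e(0)=0$, and let $r\in\{-1,0,1\}$. Pairing with $A^re$ and using Gronwall's inequality, we get
\begin{equation}\label{lin}
|N(t)|_{r-1}\le C|e(t)|_r\ \text{ a.e.}\quad\Longrightarrow\quad \|e\|_{W_{r-1}}\le C\|f\|_{r-1}.
\end{equation}

By (H3), solutions of \eqref{PDE} are bounded a priori in $W_{-1}$. They also satisfy
\[
\tfrac{\dd}{\dd t}|y|_1^2+|y|_2^2\le C(1+|y|_1^2)|y|_1^2+C|u|_0^2 .
\]
Hence \eqref{PDE} has a unique solution $y[u]\in W_0$ for each $u\in X_0$. By \eqref{lin} and the implicit function theorem, the map $u\mapsto y[u]$ is smooth from $X_0$ to $W_0$, and it is bounded and Lipschitz on bounded sets. Finally,
\begin{equation}\label{weak}
u_m\rightharpoonup\bar u\text{ in }X_0\quad\Longrightarrow\quad
\begin{cases}
y[u_m]\to y[\bar u]&\text{in }C([0,T];H_{3/4}),\\
F(y[u_m])\to F(y[\bar u])&\text{in }X_0.
\end{cases}
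\end{equation}
Indeed, the solutions are bounded in $W_0$ and their time derivatives in $X_0$. They are therefore relatively compact in $C([0,T];H_{3/4})$, and in $X_1$ by interpolation. The limit is identified by (H1) and uniqueness.

\section{Interactions across the Cutoff: Limit Filter and Wave Packets}\label{sec:cutoff}

For a forcing confined to the low modes, the AIM of \cite{FMT88} is the graph of
\[
\Phi_m(\xi):=A^{-1}\Ps B(\xi,\xi),\qquad \xi\in\Hc .
\]
The performance of its multiples $c\Phi_m$, $c\in\mathbb R$, will be given by
\begin{equation}\label{rho}
\rho(c):=\sup_{\omega>0}|\sigma^2-c\sigma|^2=\sup_{\omega>0}\frac{(1-c)^2+c^2\omega^2}{(1+\omega^2)^2},\qquad\text{where }\ \sigma=\sigma(\omega):=\frac1{1+i\omega}.
\end{equation}
One has $\rho(0)=1$ and $\rho(1)=\frac14$. The identity $4(1+\omega^2)^2-3(1+4\omega^2)=(1-2\omega^2)^2$ gives $\rho(\frac23)=\frac4{27}$. The choice $\omega^2=\frac12$ shows that $\rho(c)\ge\frac4{27}+\frac23(c-\frac23)^2$, so $c=\frac23$ is the only minimizer.

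\subsection{The limit filter}
For $a\in W_0$, define operators on $X_0$ by
\begin{gather*}
\cT_m^c(a)f:=2(G-cA^{-1})\Ps B(a,G\Pc f),\\
S_mf(t):=m^2\int_0^t\ex^{-m^2(t-\tau)}f(\tau)\,\dd\tau,\qquad \Lambda_m^c(a):=\Gamma_m(a)(S_m^2-cS_m),
\end{gather*}
where $\Gamma_m(a)$ acts at time $t$ as $\Gamma_m(a(t))$. The operator $S_m$ is a causal convolution whose symbol at the frequency $m^2\omega$ is $\sigma(\omega)$. By Plancherel's theorem,
\begin{equation}\label{planch}
\|S_m^2-cS_m\|^2\le\rho(c).
\end{equation}

\begin{lem}\label{lem:filter}
For $a\in W_0$ we have $\|m^3\cT_m^c(a)\|\le\|m^2A^{1/2}\cT_m^c(a)\|\le C\|a\|_{W_0}$. Moreover, as $m\to\infty$,
\[
\|m^3\cT_m^c(a)-\Lambda_m^c(a)\|+\|m^2A^{1/2}\cT_m^c(a)-\Lambda_m^c(a)\|+\|\Lambda_m^c(a)A^{-1/2}\|\longrightarrow0 .
\]
\end{lem}

\begin{proof}
The bounds follow from \eqref{basic} and \eqref{bil}, and $\|\Lambda_m^c(a)\|\le C\|a\|_{W_0}$ by \eqref{Gam}. All these operators are linear in $a$, and $P_ka\to a$ in $W_0$ as $k\to\infty$. We may thus assume that $a=P_ka$ with $k$ fixed.

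Let $\Pi$ project onto the modes with $|k_n-m|\le k$. By (H2), $\Gamma_m(a)=\Pi\Gamma_m(a)\Pi$. On the range of $\Pi$, the operators $m^2A^{-1}-I$, $m^{-1}A^{1/2}-I$ and $A^{-1/2}$ have norm $O(1/m)$. The last of these bounds gives the third limit. The operator $m^2G-S_m$ is also $O(1/m)$ on this range, since
\[
\int_0^\infty m^2\bigl|\ex^{-k_n^2t}-\ex^{-m^2t}\bigr|\,\dd t=\bigl|m^2k_n^{-2}-1\bigr| .
\]
Now $m^3\cT_m^c(a)=(m^2G-cm^2A^{-1})\Gamma_m(a)\,m^2G$. Hence both $m^3\cT_m^c(a)$ and $m^2A^{1/2}\cT_m^c(a)$ equal $(S_m-c)\Gamma_m(a)S_m+O(1/m)$. Finally, let $\varpi$ be the (bounded) modulus of continuity of $a:[0,T]\to H_1$. By \eqref{Gam} and Young's inequality,
\[
\|S_m\Gamma_m(a)-\Gamma_m(a)S_m\|\le C\int_0^\infty\ex^{-\tau}\varpi(\tau/m^2)\,\dd\tau\longrightarrow0 .\qedhere
\]
\end{proof}

\subsection{A convention on subsequences}\label{ss:conv}
By \eqref{Gam}, the seminorms $a\mapsto\|\Gamma_m(a)\|$ are uniformly Lipschitz on the separable space $H_1$. Every sequence of cutoffs tending to infinity therefore has a subsequence along which
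\[
\|\Gamma_m(a)\|\to\kappa(a)\qquad\text{uniformly on compact subsets of }H_1,
\]
for some continuous seminorm $\kappa$. It suffices to prove our theorems along such a subsequence, and {\it in all the proofs $m$ runs through one of them}. The bounds $\kappa(a)\le C|a|_1$ and $\kappa(y_0)\ge C^{-1}$ do not depend on the subsequence.

For $a\in W_0$, put $\bar\kappa(a):=\max_t\kappa(a(t))$. This number is positive for every solution of \eqref{PDE}, and by \eqref{planch},
\begin{equation}\label{Lamnorm}
\limsup_{m}\|\Lambda_m^c(a)\|^2\le\rho(c)\,\bar\kappa(a)^2 .
\end{equation}

\subsection{Wave packets}\label{ss:packets}

\begin{lem}\label{lem:packet}
Let $a\in W_0$ and $0<\kappa_0<\bar\kappa(a)$. There are an integer $k$ and an open interval $I\subset(0,T)$ with the following property. For large $m$, there exist unit vectors $\psi_m\in\Hc$ and $\eta_m\in\Hs$, spanned by modes with $|k_n-m|\le k$, such that
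\[
\langle\Gamma_m(a(t))\psi_m,\eta_m\rangle\ge\kappa_0,\qquad t\in I.
\]
\end{lem}

\begin{proof}
Let $C$ be the last constant in \eqref{Gam}. Choose $t_0\in(0,T)$ with $\kappa(a(t_0))>\kappa_0$, and put $a_0=P_ka(t_0)$. For $k$ large and $I$ a short interval around $t_0$,
\[
\kappa(a_0)-C\sup_{t\in I}|a(t)-a_0|_1>\kappa_0 .
\]
Take for $\psi_m,\eta_m$ a leading pair of singular vectors of the finite-rank operator $\Gamma_m(a_0)$. They are localized as required by (H2).
\end{proof}

Given such an interval, fix $\omega>0$ and $\varphi\in C_c^\infty(I)$ with $\int\varphi^2=2$. For an amplitude $\zeta\in\mathbb C$ and a phase $\theta$, set
\[
f^\theta_\zeta(t):=\varphi(t)\re\bigl(\zeta\,\ex^{i(\omega m^2t+\theta)}\bigr).
\]
We have $(m^{-2}\frac{\dd}{\dd t}+1)f^\theta_{\sigma\zeta}=f^\theta_\zeta+O(m^{-2})$, and thus $S_mf_\zeta^\theta=f^\theta_{\sigma\zeta}+O(m^{-2})$. It follows that, in $X_0$ and uniformly in $\theta$,
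\begin{align}
m^{-2}\bigl(\tfrac{\dd}{\dd t}+A\bigr)f^\theta_{\sigma\zeta}\psi_m&=f^\theta_\zeta\psi_m+O(1/m),\label{wp1}\\
\Lambda_m^c(a)f^\theta_\zeta\psi_m&=f^\theta_{(\sigma^2-c\sigma)\zeta}\,\Gamma_m(a)\psi_m+O(m^{-2}).\label{wp2}
\end{align}
By the Riemann--Lebesgue lemma, $\int(f^\theta_\zeta)^2\,\dd t\to|\zeta|^2$ uniformly in $\theta$. The functions $f^\theta_\zeta\psi_m$ and $f^\theta_\zeta\eta_m$ are $O(1/m)$ in $X_{-1}$, so they tend weakly to zero in $X_0$, uniformly in $\theta$.

Finally, let $\E$ denote the average over $\theta$, either in $[0,2\pi)$ or in $\{0,\frac\pi2,\pi,\frac{3\pi}2\}$. In both cases,
\begin{equation}\label{avg}
\E f^\theta_\zeta=0,\qquad \E\bigl(f^\theta_\zeta f^\theta_{\zeta'}\bigr)=\tfrac12\varphi^2\re\bigl(\zeta\overline{\zeta'}\bigr).
\end{equation}

\section{The Worst-Case Parameterization Defect}\label{sec:defect}

\subsection{Statement of the results}

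\begin{defi}
A parameterization at the cutoff $m$ is a Borel map $h:[0,T]\times\Hc\to\Ps H_1$. We define $d(h,u)\in[0,\infty]$ and $Q(h,u)$ by \eqref{defect}, with $y=y[u]$ and with $h(t,\yc(t))$ in place of $h(\yc(t))$. For a fixed $R>0$, the worst-case unexplained energy of $h$ is
\[
D_m(h):=\sup_{u\in\cU_m^R}d(h,u),\qquad \cU_m^R:=\{u\in\cU_m:\|u\|_0\le R\}.
\]
\end{defi}

\begin{thm}\label{thm:defect}
Assume the Standing Hypothesis, and let $R>0$. Then $C^{-1}\le m^4D_m(0)\le C$ for large $m$, and the following statements hold.
\begin{itemize}
\item[(i)] For every $c\in\mathbb R$, $\ D_m(c\Phi_m)/D_m(0)\to\rho(c)$.
\item[(ii)] For every sequence of parameterizations $h_m$,
\[
\liminf_{m\to\infty}\frac{D_m(h_m)}{D_m(0)}\ge\frac4{27}.
\]
\item[(iii)] For every such sequence, $\liminf_m\sup_uQ(h_m,u)\ge1$, where the supremum is over the $u\in\cU_m^R$ with $d(0,u)>0$.
\item[(iv)] There is a constant $C$ such that, for every integer $k\ge1$,
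\[
\limsup_{m\to\infty}\frac{\sup_{u\in\cU_m^R}\|(I-P_{m+k})y[u]\|_1^2}{D_m(0)}\le Ck^{-1/2}.
\]
\end{itemize}
\end{thm}

Parts (i) and (ii) give \eqref{headline}. Part (iii) explains the normalization chosen there: the trajectory-wise defect admits no bound below one that is uniform in $u$ and $m$. By (iv), moving the cutoff by a fixed, sufficiently large amount, with the same controls and no slaving, does better than every manifold over $\Hc$.

\subsection{Proof of Theorem \ref{thm:defect}}
The following lemma shows that, to leading order, the high modes only respond to the part of the control that is lost in the weak limit.

\begin{lem}\label{lem:exp}
Let $u_m\in\cU_m$ and $u_m\rightharpoonup\bar u$ in $X_0$. Put $y=y[u_m]$ and $\bar y=y[\bar u]$. Then
\[
m^2A^{1/2}\bigl(\ys-c\Phi_m(\yc)\bigr)=\Lambda_m^c(\bar y)(u_m-\bar u)+o(1)\qquad\text{in }X_0 .
\]
\end{lem}

\begin{proof}
Since $\Ps u_m=0$, we have $\ys=\ex^{-tA}\Ps y_0+G\Ps F(y)$. By \eqref{bil}, $F(y)$ is bounded in $X_1$, so $\|\ys\|_{W_0}=O(1/m)$. Using \eqref{bil} again, $\Ps F(y)=\Ps B(\yc,\yc)+O(1/m)$ in $X_1$. Also $\|\ex^{-tA}\Ps y_0\|_1\le Cm^{-3}|y_0|_3$. Therefore
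\begin{equation}\label{exp1}
\ys-c\Phi_m(\yc)=(G-cA^{-1})\Ps B(\yc,\yc)+O(m^{-3})\qquad\text{in }X_1 .
\end{equation}
Let $w=y-\bar y$. Then $\yc=\bar y+\Pc w-\Ps\bar y$, and $\Ps\bar y\to0$ in $W_0$. Hence, in $X_1$,
\[
\Ps B(\yc,\yc)=\Ps B(\bar y,\bar y)+2\Ps B(\bar y,\Pc w)+\Ps B(\Pc w,\Pc w)+o(1).
\]
The first term tends to zero because $B(\bar y,\bar y)$ is a fixed element of $X_1$. The third has norm at most $C\sup_t|w|_{3/4}\|w\|_2$, which tends to zero by \eqref{weak}. In the second, $w=G(u_m-\bar u)+o(1)$ in $W_0$, again by \eqref{weak}. The right-hand side of \eqref{exp1} is thus $\cT_m^c(\bar y)(u_m-\bar u)+o(m^{-2})$ in $X_1$, and Lemma~\ref{lem:filter} applies.
\end{proof}

\noindent{\bf Proof of Theorem \ref{thm:defect}.} Let
\[
K:=\sup_{\bar u\in X_0,\ \|\bar u\|_0\le R}\bigl(R^2-\|\bar u\|_0^2\bigr)\,\bar\kappa(y[\bar u])^2 .
\]
By Section~\ref{ss:conv}, $C^{-1}\le K\le C$. Steps 1 and 2 show that $m^4D_m(c\Phi_m)\to\rho(c)K$, which gives (i) and the order of $D_m(0)$. Step 3 treats arbitrary parameterizations.

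\medskip
{\bf Step 1. Upper bounds.} Take any $u_m\in\cU_m^R$. Along a subsequence, $u_m\rightharpoonup\bar u$, and then
\[
\limsup_m\|u_m-\bar u\|_0^2\le R^2-\|\bar u\|_0^2 .
\]
Lemma~\ref{lem:exp} and \eqref{Lamnorm} give $\limsup_mm^4d(c\Phi_m,u_m)\le\rho(c)K$ along this subsequence. Hence $\limsup_mm^4D_m(c\Phi_m)\le\rho(c)K$.

By (H2), $(I-P_{m+k})\Gamma_m(P_ka)=0$. Applying \eqref{Gam} to $a-P_ka$, we get
\[
\|(I-P_{m+k})\Gamma_m(a)\|\le C\bigl(k^{-1/4}+m^{-1/4}\bigr)|a|_1 .
\]
The same argument with $c=0$ now gives $\limsup_mm^4\sup_u\|(I-P_{m+k})y[u]\|_1^2\le Ck^{-1/2}$. This proves (iv) once the order of $D_m(0)$ is known.

\medskip
{\bf Step 2. Trajectories with prescribed low modes.} Fix $\bar u\in X_0$ and $b>0$ with $\|\bar u\|_0^2+b^2<R^2$, and put $\bar y=y[\bar u]$. Fix $0<\kappa_0<\bar\kappa(\bar y)$ and $\omega>0$, and take the wave packets of Section~\ref{ss:packets} for $a=\bar y$. We prescribe the low modes {\it exactly}:
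\begin{equation}\label{ztheta}
z^\theta:=\Pc\bar y+b\,m^{-2}f^\theta_\sigma\psi_m,\qquad\theta\in[0,2\pi).
\end{equation}
These functions are bounded in $W_0$. Consider the map $q\mapsto\ex^{-tA}\Ps y_0+G\Ps F(z^\theta+q)$ on the unit ball of $\Ps W_0$. By \eqref{basic} and \eqref{bil}, its values and its Lipschitz constant are $O(1/m)$. For large $m$ it has a fixed point $q^\theta$, continuous in $\theta$, with $\|q^\theta\|_{W_0}=O(1/m)$. Then $y^\theta:=z^\theta+q^\theta$ solves \eqref{PDE} for the control
\[
u^\theta:=\dot z^\theta+Az^\theta-\Pc F(y^\theta)\in\cU_m .
\]
Uniformly in $\theta$, we have $y^\theta\to\bar y$ in $C([0,T];H_1)$, and so $F(y^\theta)\to F(\bar y)$ in $X_0$. By \eqref{wp1},
\[
u^\theta=\bar u+bf^\theta_1\psi_m+o(1)\qquad\text{in }X_0 .
\]
Consequently $\|u^\theta\|_0^2\to\|\bar u\|_0^2+b^2$ uniformly in $\theta$, and all the $u^\theta$ lie in $\cU_m^R$ for large $m$.

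For any sequence of phases $\theta_m$ we have $u^{\theta_m}\rightharpoonup\bar u$. Lemma~\ref{lem:exp} and \eqref{wp2} therefore give, uniformly in $\theta$,
\begin{equation}\label{qtheta}
m^2A^{1/2}\bigl(q^\theta-c\Phi_m(z^\theta)\bigr)=bf^\theta_{\sigma^2-c\sigma}\,\Gamma_m(\bar y)\psi_m+o(1)\qquad\text{in }X_0.
\end{equation}
Since $|\Gamma_m(\bar y(t))\psi_m|_0\ge\kappa_0$ on $I$, we obtain $\liminf_mm^4D_m(c\Phi_m)\ge b^2\kappa_0^2|\sigma^2-c\sigma|^2$. The supremum of the right-hand side over $\bar u$, $b$, $\kappa_0$ and $\omega$ is $\rho(c)K$.

\medskip
{\bf Step 3. Reflection of the phase.} Let $\E$ be the average over $[0,2\pi)$, and put $\vartheta=\omega m^2t+\theta+\arg\sigma$. Since $\sigma=|\sigma|^2(1-i\omega)$,
\[
f^\theta_\sigma=|\sigma|\,\varphi\cos\vartheta,\qquad f^\theta_{\sigma^2}=|\sigma|^3\varphi\,(\cos\vartheta+\omega\sin\vartheta).
\]
The map $\vartheta\mapsto-\vartheta$, at fixed $t$, preserves the measure $\dd t\,\dd\theta$. Taking the odd part in $\vartheta$ is thus an orthogonal projection in $L^2((0,T)\times[0,2\pi);\cH)$.

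By \eqref{ztheta}, $h_m(t,z^\theta(t))$ is even in $\vartheta$, whatever $h_m$ is. We may assume that it is square integrable with values in $H_1$, since otherwise $\E\,d(h_m,u^\theta)=\infty$. By \eqref{qtheta} with $c=0$, the odd part of $m^2A^{1/2}(q^\theta-h_m(t,z^\theta))$ is
\[
b\,\omega|\sigma|^3\varphi\sin\vartheta\;\Gamma_m(\bar y)\psi_m+o(1).
\]
Put $N_m:=\frac{b^2}2\int\varphi^2|\Gamma_m(\bar y)\psi_m|_0^2\,\dd t$, so that $b^2\kappa_0^2\le N_m\le C$. We obtain
\begin{equation}\label{reflect}
m^4\,\E\,d(h_m,u^\theta)\ge\frac{\omega^2}{(1+\omega^2)^3}N_m-o(1),\qquad m^4\,\E\,d(0,u^\theta)=\frac{N_m}{(1+\omega^2)^2}+o(1).
\end{equation}
For $\omega^2=\frac12$, the first relation gives $\liminf_mm^4D_m(h_m)\ge\frac4{27}b^2\kappa_0^2$. The supremum over $\bar u$, $b$ and $\kappa_0$ is $\frac4{27}K$, which proves (ii).

By \eqref{qtheta}, $d(0,u^\theta)>0$ for all $\theta$ when $m$ is large. Dividing the two relations in \eqref{reflect}, we get $\sup_\theta Q(h_m,u^\theta)\ge\omega^2/(1+\omega^2)-o(1)$. As $\omega$ is arbitrary, (iii) follows.\qed

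\section{The Worst-Case Performance of PM-Based Suboptimal Controllers}\label{sec:control}

A lower bound on the defect does not by itself limit the performance of a controller, since the error estimate of \cite{CL15} only goes one way. We therefore study the controllers directly.

\subsection{Statement of the results}
Fix $R,\mu>0$, and let $y^\circ=y[0]$ be the uncontrolled trajectory. We consider the tracking costs
\[
J(u)=J(u;Y):=\tfrac12\|y[u]-Y\|_0^2+\tfrac\mu2\|u\|_0^2,\qquad Y\in\cY:=\{Y\in X_0:\|Y-y^\circ\|_0\le R\}.
\]
Put $M=2R/\sqrt\mu$. Our uniform version of the second-order condition of \cite[Thm.~4.1]{CL15} is that, for some $\beta>0$,
\begin{equation}\label{SC}\tag{SC}
D^2J(u;Y)[v,v]\ge\beta\|v\|_0^2\qquad\text{for all }v\in X_0,\ \|u\|_0\le M,\ Y\in\cY .
\end{equation}
By Lemma~\ref{lem:hess} below, \eqref{SC} holds if $R$ is small for given $\mu$, or if $\mu$ is large for given $R$.

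By \eqref{weak}, $J$ attains its minimum on $\cU_m$ and on $X_0$. Since $J(0)\le R^2/2$, the minimizers have norm at most $M/2$, and they are unique under \eqref{SC}. We denote them by $u^*=u_m^*(Y)$ and $u^*_\infty(Y)$, respectively. The benchmark will be $u^*$. It is the optimal controller for the control operator $\Pc$, and the best one that a reduced system on $\Hc$ could return.

Given $h:\Hc\to\Ps H_1$, the reduced problem of \cite[Sect.~4]{CL15} is to minimize
\[
J_R(u):=\tfrac12\|\ell-Y\|_0^2+\tfrac\mu2\|u\|_0^2
\]
over those $u\in\cU_m$ for which the system
\begin{equation}\label{red}
\dot z+Az=\Pc F(\ell)+u,\qquad \ell:=z+h(z),\qquad z(0)=\Pc y_0,
\end{equation}
has a solution on $[0,T]$.

\begin{defi}
A sequence $h_m\in C^2(\Hc;\Ps H_1)$ is called tame if $h_m$, $Dh_m$ and $D^2h_m$ are bounded on each ball $\{|\xi|_1\le L\}$, uniformly in $m$. Here both $\Hc$ and $\Ps H_1$ carry the norm $|\cdot|_1$.
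\end{defi}

By (H1), the sequences $c\Phi_m$ are tame. So is the leading-order PM of \cite{CL15} for the Burgers-type equation; see Section~\ref{ss:burgers}. For a tame sequence and large $m$, the reduced problem has minimizers for every $Y\in\cY$, and they have norm less than $M$ (Lemma~\ref{lem:red}). Select one of them, $u_R^*=u_R^*(Y)$, in any way, and define the worst-case excess cost
\[
E_m(h_m):=\sup_{Y\in\cY}\bigl(J(u_R^*;Y)-J(u^*;Y)\bigr).
\]

\begin{thm}\label{thm:control}
Assume the Standing Hypothesis and \eqref{SC}. Whichever minimizers are selected, $C^{-1}\le m^6E_m(0)\le C$ for large $m$, and the following statements hold.
\begin{itemize}
\item[(i)] For every $c\in\mathbb R$, $\ E_m(c\Phi_m)/E_m(0)\to\rho(c)$.
\item[(ii)] For every tame sequence $h_m$,
\[
\boxed{\ \liminf_{m\to\infty}\frac{E_m(h_m)}{E_m(0)}\ge\frac4{27}=\lim_{m\to\infty}\frac{E_m(\frac23\Phi_m)}{E_m(0)}.\ }
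\]
\end{itemize}
The same conclusions hold with $\|u_R^*-u^*\|_0^2$ in place of the excess cost in the definition of $E_m$.
\end{thm}

We do not know whether tameness can be dropped from (ii). The reflection used in Section~\ref{sec:defect} is not available here, because the low modes are chosen by the reduced problem and can no longer be prescribed.

\subsection{Proof of Theorem \ref{thm:control}}
We need three preparatory lemmas. Their constants are uniform in $Y\in\cY$.

\begin{lem}\label{lem:hess}
For $\|u\|_0\le M$ and $v,\tilde v\in X_0$,
\begin{equation}\label{hess}
\bigl|D^2J(u)[v,\tilde v]-\mu(v,\tilde v)\bigr|\le C\|v\|_{-1}\|\tilde v\|_{-1}.
\end{equation}
Condition \eqref{SC} holds if $R$ is small for given $\mu$, or if $\mu$ is large for given $R$.
\end{lem}

\begin{proof}
Let $y=y[u]$. The derivative $w=Dy[u]v$ solves $\dot w+Aw=F'(y)w+v$ with $w(0)=0$, so $\|w\|_{W_{-1}}\le C\|v\|_{-1}$ by \eqref{lin}. Define $\tilde w$ likewise. The second derivative $w_2=D^2y[u][v,\tilde v]$ solves the same equation with source $2B(w,\tilde w)$. Hence
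\[
\|w_2\|_0\le C\|B(w,\tilde w)\|_{-1}\le C\|w\|_1\sup_t|\tilde w|_0\le C\|v\|_{-1}\|\tilde v\|_{-1}.
\]
Now \eqref{hess} follows from $D^2J(u)[v,\tilde v]=\mu(v,\tilde v)+(w,\tilde w)+(y-Y,w_2)$.

If $M\le1$, this formula also gives $D^2J(u)[v,v]\ge(\mu-C(R+M))\|v\|_0^2$, with $C$ independent of $R$ and $\mu$. The last assertion follows.
\end{proof}

Let $u\in\cU_m$ with $\|u\|_0\le M$, and put $\delta=u-u^*$. Since $\Pc\nabla J(u^*)=0$, Taylor's formula gives
\begin{equation}\label{taylor}
(\nabla J(u),v)=\cQ_1[\delta,v]\quad(v\in\cU_m),\qquad J(u)-J(u^*)=\tfrac12\cQ_2[\delta,\delta].
\end{equation}
Here $\cQ_1$ and $\cQ_2$ are averages of $D^2J$ over the segment from $u^*$ to $u$, so they satisfy \eqref{SC} and \eqref{hess}. In particular,
\begin{equation}\label{coerc}
\beta\|\delta\|_0\le\|\Pc\nabla J(u)\|_0,\qquad J(u)-J(u^*)\ge\tfrac\beta2\|\delta\|_0^2 .
\end{equation}

\begin{lem}\label{lem:grad}
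Let $h=c\Phi_m$, let $u$ minimize the reduced problem, and let $y=y[u]$. Then
\[
\Pc\nabla J(u)=\cT_m^c(y)^*(y-Y)+O(m^{-4})\qquad\text{in }X_0 .
\]
\end{lem}

\begin{proof}
Let $z$ and $\ell$ be given by \eqref{red}. They are bounded in $C([0,T];H_1)$ by Lemma~\ref{lem:red}. We have $Dh(z)\xi=2cA^{-1}\Ps B(z,\xi)$, and (H1) gives
\begin{equation}\label{Dh}
|A^{-1}\Ps B(a,\xi)|_0\le C|a|_1|\xi|_{-1}.
\end{equation}
For $v\in\cU_m$, let $w$, $\xi$ and $w_R=\xi+Dh(z)\xi$ be the derivatives of $y$, $z$ and $\ell$ in the direction $v$. Thus $\dot\xi+A\xi=\Pc F'(\ell)w_R+v$. Since $u$ is stationary for $J_R$,
\begin{equation}\label{stat}
\mu(u,v)+(\ell-Y,w_R)=0 .
\end{equation}

{\it The states.} By \eqref{lin} with $r=0$ and \eqref{Dh}, $\|w_R\|_0\le C\|v\|_{-1}$. Then \eqref{stat} shows that $\|u\|_1\le C$. By \eqref{basic} and \eqref{bil}, $y$ is bounded in $W_1$, and so $F(y)$ and $B(\yc,\yc)$ are bounded in $X_2$. As $y_0\in H_3$, we deduce that
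\[
\|\ys\|_0+\|h(\yc)\|_0\le Cm^{-4}.
\]
The difference $e=z-\yc$ solves $\dot e+Ae=\lambda e+\Pc B(\ell+y,\ell-y)$, where
\[
\ell-y=e+\bigl(h(z)-h(\yc)\bigr)+\bigl(h(\yc)-\ys\bigr).
\]
By \eqref{Dh}, $|h(z)-h(\yc)|_0\le C|e|_0$. Hence \eqref{lin} with $r=0$ gives
\begin{equation}\label{state}
\|z-y\|_0+\|\ell-y\|_0\le Cm^{-4}.
\end{equation}

{\it The derivatives.} Let now $\|v\|_0\le1$. By \eqref{lin} with $r=1$, $w$ and $\xi$ are bounded in $W_0$, and $\sup_t|w_R|_1\le C$. Write $w=Gv+\hat w$, where $\hat w=GF'(y)w$ is bounded in $W_1$. Both $F'(y)\hat w$ and $B(y,\Pc\hat w)$ are bounded in $X_2$. Therefore, in $X_0$,
\begin{align*}
\Ps w&=G\Ps F'(y)w=2G\Ps B(y,Gv)+O(m^{-4}),\\
Dh(z)\Pc w&=2cA^{-1}\Ps B(y,Gv)+O(m^{-4}).
\end{align*}
In the second line, $z$ was first replaced by $y$, using \eqref{state} and \eqref{Dh} with $a=\Pc w$. It follows that
\[
p:=\Ps w-Dh(z)\Pc w=\cT_m^c(y)v+O(m^{-4})\qquad\text{in }X_0.
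\]
By Lemma~\ref{lem:filter}, $\|p\|_0\le Cm^{-3}$. Since $p=\Ps p$, we get $\|p\|_{-1}\le Cm^{-4}$.

Put $\tilde e=\Pc w-\xi$. Then $w-w_R=\tilde e+Dh(z)\tilde e+p$, and
\[
\tfrac{\dd}{\dd t}\tilde e+A\tilde e=\Pc F'(y)\bigl(\tilde e+Dh(z)\tilde e\bigr)+\Pc F'(y)p+2\Pc B(y-\ell,w_R).
\]
By (H1) and \eqref{Dh}, the first term on the right has $H_{-2}$-norm at most $C|\tilde e|_{-1}$. The other two are $O(m^{-4})$ in $X_{-2}$. So \eqref{lin} with $r=-1$ gives $\|\tilde e\|_0\le Cm^{-4}$, and
\[
w-w_R=\cT_m^c(y)v+O(m^{-4})\qquad\text{in }X_0.
\]
Finally, \eqref{stat} yields $(\nabla J(u),v)=(y-Y,w-w_R)+(y-\ell,w_R)$. The last term is $O(m^{-4})$ by \eqref{state}.
\end{proof}

\begin{lem}\label{lem:err}
Assume \eqref{SC}. Let $Y_m\in\cY$ with $Y_m\rightharpoonup\bar Y$, and put $\bar y=y[u_\infty^*(\bar Y)]$. For $h=c\Phi_m$ and the target $Y_m$, the error $\delta=u_R^*-u^*$ satisfies
\begin{gather*}
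\mu m^3\delta=-\Lambda_m^c(\bar y)^*(Y_m-\bar Y)+o(1)\quad\text{in }X_0,\\
J(u_R^*)-J(u^*)=\tfrac\mu2\|\delta\|_0^2+o(m^{-6}).
\end{gather*}
\end{lem}

\begin{proof}
Let $\bar u=u^*_\infty(\bar Y)$. The operator $Dy[\bar u]$ is compact on $X_0$, by the argument given for \eqref{weak}. Using \eqref{hess} and $\nabla J(\bar u;\bar Y)=0$, we find
\[
\nabla J(\Pc\bar u;Y_m)=\nabla J(\bar u;Y_m)+o(1)=Dy[\bar u]^*(\bar Y-Y_m)+o(1)\longrightarrow0 .
\]
Hence $u^*\to\bar u$ by \eqref{coerc}.

Let $\mathfrak g=\Pc\nabla J(u_R^*;Y_m)$. Lemmas~\ref{lem:filter} and \ref{lem:grad} give $\|\mathfrak g\|_0\le Cm^{-3}$, so $\|\delta\|_0\le Cm^{-3}$. Thus $y=y[u_R^*]\to\bar y$ in $W_0$, and $\Ps(y-\bar Y)\to0$ in $X_0$. Since $\cT_m^c(y)^*=\cT_m^c(y)^*\Ps$, the same two lemmas yield
\[
m^3\mathfrak g=-\Lambda_m^c(\bar y)^*(Y_m-\bar Y)+o(1),\qquad\|\mathfrak g\|_{-1}=o(m^{-3}).
\]
For $v=\delta-\mathfrak g/\mu$, we get from \eqref{taylor} and \eqref{hess} that
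\[
\beta\|v\|_0^2\le\cQ_1[v,v]=(\mathfrak g,v)-\mu^{-1}\cQ_1[\mathfrak g,v]\le C\|\mathfrak g\|_{-1}\|v\|_0 .
\]
So $\delta=\mathfrak g/\mu+o(m^{-3})$, which is the first claim. It also follows that $\|\delta\|_{-1}=o(m^{-3})$, and \eqref{taylor} and \eqref{hess} give the second.
\end{proof}

\noindent{\bf Proof of Theorem \ref{thm:control}.} Let
\[
K':=\frac1{2\mu}\sup_{\bar Y\in\cY}\bigl(R^2-\|\bar Y-y^\circ\|_0^2\bigr)\,\bar\kappa\bigl(y[u^*_\infty(\bar Y)]\bigr)^2 .
\]
Again $C^{-1}\le K'\le C$. We show that $m^6E_m(c\Phi_m)\to\rho(c)K'$, and that $\liminf_mm^6E_m(h_m)\ge\frac4{27}K'$ for tame sequences. Each step applies equally to the excess cost and to $\frac\mu2\|u_R^*-u^*\|_0^2$.

\medskip
{\bf Step 1. The upper bound.} Take any $Y_m\in\cY$. Along a subsequence, $Y_m\rightharpoonup\bar Y$, and
\[
\limsup_m\|Y_m-\bar Y\|_0^2\le R^2-\|\bar Y-y^\circ\|_0^2 .
\]
Lemma~\ref{lem:err} and \eqref{Lamnorm} then give $\limsup_mm^6E_m(c\Phi_m)\le\rho(c)K'$.

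\medskip
{\bf Step 2. Four oscillating targets.} Fix $\bar Y$ and $b>0$ with $\|\bar Y-y^\circ\|_0^2+b^2<R^2$, and put $\bar y=y[u_\infty^*(\bar Y)]$. Fix $0<\kappa_0<\bar\kappa(\bar y)$ and $\omega>0$, and take the wave packets of Section~\ref{ss:packets} for $a=\bar y$. Let $\E$ be the average over $\theta\in\{0,\frac\pi2,\pi,\frac{3\pi}2\}$. For $\zeta\in\mathbb C$ with $|\zeta|=1$, set
\[
Y^\theta:=\bar Y+bf_1^\theta\eta_m,\qquad v^\theta:=f^\theta_\zeta\psi_m,\qquad g_m:=\frac12\int\varphi^2\langle\Gamma_m(\bar y)\psi_m,\eta_m\rangle\,\dd t\in[\kappa_0,C].
\]
Then $Y^\theta\in\cY$ for large $m$, $Y^\theta\rightharpoonup\bar Y$, and $\|v^\theta\|_0\to1$. Write $u^\theta=u_R^*(Y^\theta)$, $u^{*\theta}=u_m^*(Y^\theta)$ and $\delta^\theta=u^\theta-u^{*\theta}$.

For $h=c\Phi_m$, Lemma~\ref{lem:err}, \eqref{wp2} and \eqref{avg} give
\begin{equation}\label{cPhi}
\mu m^3\,\E(\delta^\theta,v^\theta)=-b\,g_m\re\bigl((\sigma^2-c\sigma)\zeta\bigr)+o(1).
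\end{equation}
With a suitable $\zeta$, this implies $\mu m^3\max_\theta\|\delta^\theta\|_0\ge b\kappa_0|\sigma^2-c\sigma|-o(1)$. We use the second part of Lemma~\ref{lem:err} and optimize over $\bar Y$, $b$, $\kappa_0$ and $\omega$. The result is $\liminf_mm^6E_m(c\Phi_m)\ge\rho(c)K'$, which proves (i) and gives the order of $E_m(0)$.

Now take $c=0$. The set of Galerkin minimizers depends only on $\Pc Y^\theta=\Pc\bar Y$, so we can apply Lemma~\ref{lem:err} and \eqref{cPhi} with the same minimizer for all four phases. Since $\E v^\theta=0$, we obtain two facts about the true optimal controllers:
\begin{equation}\label{true}
\mu m^3\,\E(u^{*\theta},v^\theta)=b\,g_m\re(\sigma^2\zeta)+o(1),\qquad\|u^{*\theta}-u^{*0}\|_0\le Cm^{-3}.
\end{equation}

\medskip
{\bf Step 3. The response of a tame reduced problem.} Let now $h=h_m$ be tame, and let $z^\theta,\ell^\theta$ be the reduced states of $u^\theta$. Put $\epsilon_m=\max_\theta\|u^\theta-u^0\|_0$. By Lemma~\ref{lem:red},
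\begin{equation}\label{close}
\sup_t\bigl(|z^\theta-z^0|_1+|\ell^\theta-\ell^0|_1\bigr)\le C\epsilon_m .
\end{equation}
Let $\xi\in C_c^\infty((0,T);\Hc)$ and $w^\theta=\xi+Dh(z^\theta)\xi$. Then $\xi$ is the derivative of the reduced state at $u^\theta$ in the direction $\dot\xi+A\xi-\Pc F'(\ell^\theta)w^\theta$. Since $Y^\theta-\bar Y$ has only high modes, stationarity in this direction reads
\begin{equation}\label{EL}
\mu(u^\theta,\dot\xi+A\xi)=\bigl(Y^\theta-\bar Y,Dh(z^\theta)\xi\bigr)+L^\theta(\xi),
\end{equation}
where
\[
L^\theta(\xi):=\mu\bigl(u^\theta,F'(\ell^\theta)w^\theta\bigr)-(\ell^\theta-\bar Y,w^\theta)
\]
is linear in $\xi$. By \eqref{close}, (H1) and tameness,
\[
|L^\theta(\xi)-L^0(\xi)|+\|(Dh(z^\theta)-Dh(z^0))\xi\|_0\le C\epsilon_m\sup_t|\xi|_1 .
\]

We apply \eqref{EL} with $\xi=\xi^\theta:=m^{-2}f^\theta_{\sigma\zeta}\psi_m$ and average over $\theta$. Note that $\sup_t|\xi^\theta|_1\le C/m$, and that $\E L^0(\xi^\theta)=0$ because $\E\xi^\theta=0$. For the left-hand side, $\E\xi^\theta=\E v^\theta=0$ and \eqref{wp1} give
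\[
\E(u^\theta,\dot\xi^\theta+A\xi^\theta)=\E(u^\theta-u^0,\dot\xi^\theta+A\xi^\theta)=\E(u^\theta,v^\theta)+O(\epsilon_m/m).
\]
By \eqref{avg}, we conclude that
\begin{gather*}
\mu\,\E(u^\theta,v^\theta)=b\,m^{-2}s_m\re(\sigma\zeta)+O(\epsilon_m/m),\\
s_m:=\frac12\int\varphi^2\langle Dh(z^0)\psi_m,\eta_m\rangle\,\dd t .
\end{gather*}
The manifold enters the main term only through the {\it real} number $s_m$.

Let $\Delta_m=\max_\theta\|\delta^\theta\|_0$. By \eqref{true}, $\epsilon_m\le2\Delta_m+Cm^{-3}$, and
\begin{equation}\label{key}
\mu m^3\,\E(\delta^\theta,v^\theta)=b\re\bigl((ms_m\sigma-g_m\sigma^2)\zeta\bigr)+O(m^2\Delta_m)+o(1).
\end{equation}

\medskip
{\bf Step 4. Conclusion.} Along a subsequence with $m^3\Delta_m\to\infty$, we have $m^6E_m(h_m)\to\infty$ by \eqref{coerc}. We may therefore assume that $m^3\Delta_m$ is bounded.

Choose $\zeta$ so that $\sigma\zeta=i|\sigma|$. The term containing $s_m$ in \eqref{key} vanishes, and $\re(\sigma^2\zeta)=\omega|\sigma|^3$. For each $m$, one of the four phases thus satisfies
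\[
\mu m^3|(\delta^\theta,v^\theta)|\ge b\kappa_0\,\omega|\sigma|^3-o(1).
\]
This bounds $\|\delta^\theta\|_0$ from below. For the cost, apply the Cauchy--Schwarz inequality to the positive form $\cQ_2$ of \eqref{taylor}, and then \eqref{hess} with $\|v^\theta\|_{-1}=O(1/m)$:
\[
J(u^\theta)-J(u^{*\theta})\ge\frac{\cQ_2[\delta^\theta,v^\theta]^2}{2\cQ_2[v^\theta,v^\theta]}=\frac\mu2(\delta^\theta,v^\theta)^2+o(m^{-6}).
\]
Hence
\[
\liminf_mm^6E_m(h_m)\ge\frac{b^2\kappa_0^2}{2\mu}\,\frac{\omega^2}{(1+\omega^2)^3}.
\]
Taking $\omega^2=\frac12$ and the supremum over $\bar Y$, $b$ and $\kappa_0$, we obtain $\frac4{27}K'$. This proves (ii).\qed

\section{Applications to a Burgers-type Equation and to the 2D Navier--Stokes Equations}\label{sec:appl}

\subsection{The Burgers-type equation, and its leading-order PM}\label{ss:burgers}
After rescaling space and time, the equation of \cite[Sect.~5]{CL15} becomes
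\[
y_t=y_{xx}+\lambda y-\gamma yy_x+u\quad\text{on }(0,\pi),\qquad y(0,t)=y(\pi,t)=0,
\]
with $\gamma>0$; we allow any $\lambda\ge0$. Take $\cH=L^2(0,\pi)$, $A=-\partial_x^2$, $e_n=\sqrt{2/\pi}\sin nx$, $k_n=n$, and $B(a,v)=-\frac\gamma2(av)_x$. We write $a_n=\langle a,e_n\rangle$.

Odd extension identifies $H_r$ with the odd functions in the periodic Sobolev space $H^r$. The first estimate in (H1) holds because multiplication by an $H^1$ function is bounded on $H^r$ for $|r|\le1$. The second follows from the embedding $H^{3/4}\subset L^\infty$ and the Moser inequality
\begin{equation}\label{moser}
\|av\|_{H^j}\le C\bigl(\|a\|_{L^\infty}\|v\|_{H^j}+\|a\|_{H^j}\|v\|_{L^\infty}\bigr),\qquad j\in\mathbb N .
\end{equation}
An integration by parts gives (H3). With $\alpha=\gamma/\sqrt{2\pi}$,
\[
2B(e_i,e_j)=\alpha\bigl(|i-j|\,e_{|i-j|}-(i+j)\,e_{i+j}\bigr),
\]
which gives (H2). It also gives
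\begin{equation}\label{entry}
\langle\Gamma_m(a)e_m,e_{m+k}\rangle=\alpha\,\frac{m+k}m\,(a_{2m+k}-a_k)\longrightarrow-\alpha a_k,
\end{equation}
uniformly for $a$ bounded in $H_1$. So (H4) holds if $y_0\ne0$. {\it Theorem~\ref{thm:defect} therefore applies to every nonzero $y_0\in H_3$, and so does Theorem~\ref{thm:control} under \eqref{SC}.}

The leading-order PM of \cite[Sects.~3.2 and 7.1]{CL15} reads here
\[
h^{(1)}_m(\xi)=-\frac\alpha2\sum_{i,j\le m<i+j}\frac{(i+j)\,\xi_i\xi_j}{\lambda+2ij}\,e_{i+j}.
\]
For $j=m$ and $i$ fixed, its denominator is of order $m$, while that of $\Phi_m$ is of order $m^2$. This has the following consequence.

\begin{prop}
Let $0\ne y_0\in H_3$ and $R>0$. The sequence $h_m^{(1)}$ is tame, and for large $m$,
\[
C^{-1}m^2\le\frac{D_m(h_m^{(1)})}{D_m(0)}\le Cm^2 .
\]
Under \eqref{SC}, we also have $E_m(h_m^{(1)})\ge C^{-1}m^2E_m(0)$ for large $m$.
\end{prop}

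\begin{proof}
We have $(i+j)/(\lambda+2ij)\le1$ and $\sum_i|\xi_i|\le C|\xi|_1$. By Young's inequality, the symmetric bilinear map associated with $h_m^{(1)}$ satisfies
\[
|h_m^{(1)}(\xi,\tilde\xi)|_r\le C\bigl(|\xi|_1|\tilde\xi|_r+|\xi|_r|\tilde\xi|_1\bigr),\qquad r\in\{1,2\}.
\]
The case $r=1$ gives tameness. The case $r=2$ gives $\|h^{(1)}_m(\yc)\|_1\le C/m$ for $u\in\cU_m^R$, and hence $D_m(h_m^{(1)})\le Cm^{-2}$.

For the lower bounds, choose $k$ with $y_{0,k}\ne0$. Choose $I=(0,t_1)$ so short that the $e_k$-component of $y^\circ$ stays within $|y_{0,k}|/2$ of $y_{0,k}$ on $I$. For the claim on $E_m$, we require the same of all reduced states with $\|u\|_0\le M$ and $m$ large. This is possible because their time derivatives are bounded in $X_0$ (Lemma~\ref{lem:red}). By \eqref{entry}, the vectors $\psi_m=e_m$ and $\eta_m=-\operatorname{sgn}(y_{0,k})e_{m+k}$ satisfy the conclusion of Lemma~\ref{lem:packet} for $a=y^\circ$ and some $\kappa_0>0$.

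For $m>k$, the $e_{m+k}$-component of $h_m^{(1)}(\xi)$ is an affine function of $\xi_m$, with slope
\begin{equation}\label{slope}
-\frac{\alpha(m+k)}{\lambda+2km}\,\xi_k .
\end{equation}
On $I$, along the trajectories just mentioned, this slope has a constant sign and modulus at least $C^{-1}$.

Take first the trajectories \eqref{ztheta} with $\bar u=0$ and $\theta\in\{0,\pi\}$. By \eqref{slope},
\[
\|h_m^{(1)}(z^0)-h_m^{(1)}(z^\pi)\|_1\ge C^{-1}m^{-1},
\]
whereas $\|q^0\|_1+\|q^\pi\|_1\le Cm^{-2}$. Hence $D_m(h_m^{(1)})\ge C^{-1}m^{-2}$.

Take next the targets $Y^\theta$ with $\bar Y=y^\circ$, for which $\bar y=y^\circ$. By \eqref{slope}, $|s_m|\ge C^{-1}$. With $\sigma\zeta=|\sigma|$, relation \eqref{key} gives $m^3\Delta_m\ge C^{-1}m$ for large $m$. By \eqref{coerc}, $E_m(h_m^{(1)})\ge C^{-1}m^{-4}$.
\end{proof}

\subsection{The Navier--Stokes equations on the two-dimensional torus}
Normalize the viscosity to one and the period to $2\pi$. Let $\cH$ be the space of divergence-free $H^1$ vector fields of mean zero, normed by the $L^2$-norm of the vorticity. Take $A=-\Delta$ with its trigonometric eigenbasis, $\lambda=0$, and
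\[
B(a,v)=-\tfrac12\,\mathbb P\operatorname{div}(a\otimes v+v\otimes a),
\]
where $\mathbb P$ is the Leray projector. The norm $|\cdot|_r$ is equivalent to the $H^{r+1}$-norm.

Multiplication by an $H^2$ function is bounded on $L^2$, $H^1$ and $H^2$. Together with \eqref{moser} and $H^{7/4}\subset L^\infty$, this gives (H1). Condition (H2) is the triangle inequality for wave vectors, and (H3) is the conservation of enstrophy by the nonlinearity.

To check (H4) we may complexify, which does not change operator norms. Let $\hat a\ne0$ be the Fourier coefficient of $y_0$ at some $j\in\mathbb Z^2\setminus\{0\}$; it is a multiple of $j^\perp$. Let
\[
n=\lfloor m/|j|\rfloor\,j^\perp+pj,
\]
where $p\ge0$ is the largest integer for which $|n|\le m$. Then $|n+j|>m$, and $|\hat a\cdot n|\ge C^{-1}m$ for large $m$. Put $v=|n|^{-1}n^\perp\ex^{in\cdot x}$. The Fourier coefficient of $2B(y_0,v)$ at $n+j$ is $-i$ times the projection, onto the direction $(n+j)^\perp$, of
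\[
(\hat a\cdot n)\frac{n^\perp}{|n|}+\frac{n^\perp\cdot j}{|n|}\,\hat a .
\]
Its modulus is at least $(1-o(1))|\hat a\cdot n|-|j||\hat a|$, and (H4) follows. {\it Theorem~\ref{thm:defect} therefore applies to every nonzero divergence-free $y_0\in H^4$ of mean zero, and so does Theorem~\ref{thm:control} under \eqref{SC}.}

\appendix

\section{Well-posedness of the Reduced Problems for Tame Sequences}\label{sec:app}

\begin{lem}\label{lem:red}
Let $h_m$ be tame and $m$ large. For every $u\in\cU_m$ with $\|u\|_0\le M$, system \eqref{red} has a unique solution $z[u]$ on $[0,T]$. For two such controls,
\[
\|z[u]\|_{W_0}+\bigl\|\tfrac{\dd}{\dd t}z[u]\bigr\|_0\le C,\qquad\|z[u]-z[\tilde u]\|_{W_0}\le C\|u-\tilde u\|_0 .
\]
For every $Y\in\cY$, the reduced problem has a minimizer. All its minimizers satisfy $\|u\|_0<M$ and are stationary points of $J_R$.
\end{lem}

\begin{proof}
System \eqref{red} is an ordinary differential equation with a $C^2$ vector field, so it has a unique local solution. Let $y=y[u]$ and $e=z-\yc$. Then $e(0)=0$ and
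\[
\dot e+Ae=\lambda e+\Pc B(\ell+y,e)+\Pc B\bigl(\ell+y,h_m(z)-\ys\bigr).
\]
As long as $|e|_1\le1$, both $\ell+y$ and $h_m(z)-\ys$ are bounded in $H_1$, and the latter has only high modes. By (H1), the last term is then $O(1)$ in $H_0$ and $O(1/m)$ in $H_{-1}$. It is thus $O(m^{-1/2})$ in $H_{-1/2}$. The smoothing property of $\ex^{-tA}$ gives
\[
|e(t)|_1\le C\int_0^t(t-\tau)^{-1/2}|e(\tau)|_1\,\dd\tau+Cm^{-1/2}\int_0^t(t-\tau)^{-3/4}\,\dd\tau .
\]
By the singular Gronwall inequality \cite[Lemma~7.1.1]{Hen81}, $|e(t)|_1\le Cm^{-1/2}$. For large $m$ the bound $|e|_1\le1$ is never reached, so the solution exists on $[0,T]$.

Since $F(\ell)$ is bounded in $X_0$, the bounds on $z$ follow from \eqref{basic} and \eqref{red}. Tameness gives $|F(\ell)-F(\tilde\ell)|_0\le C|z-\tilde z|_1$, so the Lipschitz estimate follows from \eqref{lin} with $r=1$.

For $u=0$, the estimates above give $\|\ell-y^\circ\|_0\le Cm^{-1/2}$. Hence $J_R(0)\le R^2$ for large $m$ and all $Y\in\cY$. Any admissible control of cost at most $R^2$ has norm at most $M/\sqrt2$. Along a subsequence of a minimizing sequence, the controls therefore converge weakly and the finite-dimensional states converge uniformly. The limit is a minimizer. Finally, $J_R$ is differentiable on the open ball of radius $M$ in $\cU_m$, so every minimizer is stationary.
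\end{proof}

\end{document}
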